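\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of Lian's Convergence Theorem for Nonparametric Regression with Functional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Lian's theorem on the almost sure convergence rate of nearest neighbor and Nadaraya-Watson estimates, for responses in a separable Hilbert space and noise that is weakly dependent in an Orlicz norm. We give a short proof that quotes no concentration inequality. Its main ingredient is an exponential moment bound for independent, possibly unbounded vectors, obtained in a few lines by replacing $\|s\|$ with $\sqrt{1+\|s\|^2}$. The proof also shows that one of the four summability conditions of the theorem, and one term of its rate, can be deleted.
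\end{abstract}

\section{Introduction}
Regression of one curve on another is a basic problem of functional data analysis. It can be approached through linear models \cite{ramsay} or, with fewer structural assumptions, by averaging the responses whose predictors lie near the point of interest \cite{ferratyvieu,fkv}. Curves recorded one after another are usually dependent. Such dependence has been described by mixing coefficients (see \cite{ferratyvieu,krebs}) and by the $L^p$-$m$-approximability of H\"ormann and Kokoszka \cite{hk}. Lian \cite{lian} extended the latter notion to Orlicz norms and used it to obtain a single almost sure rate for nearest neighbor and kernel estimates with functional responses.

The difficulty in that theorem is to bound a weighted sum $S_n$ of dependent, unbounded random vectors. The proof in \cite{lian}, the only one we know of in the literature, expands $\|S_n\|-E\|S_n\|$ into martingale differences and modifies each of them by deleting a block of summands. It then needs estimates for the modification, for the random conditional variance, for the large differences and for $E\|S_n\|$, as well as Bernstein's inequality for martingales. One could instead pass to independent vectors, truncate and recenter them, and quote a Bernstein inequality in Hilbert space \cite{yurinskii,ps,pinelis}. This moves much of the work into the quoted inequality, whose usual proofs rest on the same martingale expansion or on a second order analysis of $\cosh\|s\|$. Recent examples of the second method are \cite[Appendix B.1]{nguyen} and, combined with truncation, \cite{mf}.

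In this paper we prove the theorem without either method. After the noise has been split into independent subsequences, we follow $\sqrt{1+\|s\|^2}$ along their partial sums. Adding a centered vector $Z$ changes this quantity by at most $\|Z\|$ and raises its mean by at most $E\|Z\|^2/2$. These two facts give an exponential moment bound directly (Lemma \ref{lem:exp}). Only the real-valued increments are capped, and only from above, so no vector has to be truncated or recentered. Three applications of Markov's inequality then finish the proof.

The individual devices are not new. The coupling comes from \cite{hk}. Splitting a sum into independent subsequences goes back to Hoeffding \cite{hoeffding} and is applied to the predictors in \cite[Proposition 2]{lian}; we recombine the pieces by H\"older's inequality, as Janson \cite{janson} does. One-sided truncation is the method of Fuk and Nagaev \cite{fn}. The function $\exp\sqrt{1+\|s\|^2}$ is a familiar Lyapunov function for Markov chains, and our use of it is a drift argument in the spirit of Hajek \cite{hajek}. The contribution here is the short, self-contained proof that results from combining them. Throughout, $u_+=\max(u,0)$, and $C,C_0,C_1,C_2$ are positive constants that do not depend on $n$.

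\section{Almost sure rates for local averaging estimates}
\subsection{On Orlicz norms and approximable sequences}
Let $\psi:[0,\infty)\to[0,\infty)$ be convex and increasing, with $\psi(0)=0$. For a random variable, or a random element $X$ of a separable Hilbert space $\mathcal{H}$, put
\[\|X\|_\psi=\inf\{s>0: E\psi(\|X\|/s)\le 1\}.\]
This is a norm \cite[Section 2.2]{vw}. Apart from the triangle inequality, we need only the following standard facts.

\begin{lem}\label{lem:psi}
Let $s,t\in(0,\infty)$ and $\|X\|_\psi\le s$.
\begin{enumerate}
\item[(i)] $P(\|X\|>t)\le 1/\psi(t/s)$.
\item[(ii)] Suppose $u^q\le\phi(\psi(C_0u))$ for all $u\ge0$, where $q\ge2$ and $\phi$ is concave and increasing with $\phi(1)=1$. Then $E\|X\|^q\le (C_0s)^q$ and
\[E(\|X\|-t)_+\le C_0s/\psi^{1-1/q}(t/s).\]
\end{enumerate}
\end{lem}
\textit{Proof.} By monotone convergence $E\psi(\|X\|/s)\le1$, so (i) is Markov's inequality. Jensen's inequality gives $E(\|X\|/(C_0s))^q\le\phi(E\psi(\|X\|/s))\le1$. The last claim follows from this, (i) and H\"older's inequality, since $(\|X\|-t)_+\le\|X\|I\{\|X\|>t\}$. $\Box$

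\begin{defi}[\cite{hk,lian}]\label{def:app}
Let $\epsilon_i=h(\zeta_i,\zeta_{i-1},\ldots)$ have finite $\psi$-norm, where $h$ is measurable and the $\zeta_l$ are independent and identically distributed. Let $\epsilon_i^{(m)}$ be obtained from $\epsilon_i$ by replacing every $\zeta_l$ with $l\le i-m$ by an independent copy. The sequence $\{\epsilon_i\}$ is $\psi$-$m$-approximable with decay rate $\{\gamma_m\}$ if, for some constant $C_1$,
\[\sum_{l\ge m}\|\epsilon_l-\epsilon_l^{(l)}\|_\psi\le C_1\gamma_m<\infty,\qquad m\ge1.\]
\end{defi}

The definition involves only the law of the pair $(\epsilon_i,\epsilon_i^{(m)})$, which is the same for all $i$. As in \cite{hk}, we may therefore use a fresh set of copies for each $i$, enlarging the probability space if necessary. Then $\epsilon_i^{(m)}$ has the law of $\epsilon_1$, and
\begin{equation}\label{eqn:couple}
\|\epsilon_i-\epsilon_i^{(m)}\|_\psi\le C_1\gamma_m.
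\end{equation}
Moreover, for each $j$ the vectors $\epsilon_j^{(m)},\epsilon_{j+m}^{(m)},\epsilon_{j+2m}^{(m)},\ldots$ are independent, because they are functions of disjoint sets of independent variables.

\subsection{The estimates and their rate of convergence}
The model is $Y_i=r(X_i)+\epsilon_i$, with predictors in a semi-metric space $(\mathcal{F},d)$, responses in $\mathcal{H}$ and $E\epsilon_i=0$. As in \cite[Section 2.2]{lian}, the predictors are held fixed: every probability and expectation, including those in the hypotheses on the noise, is conditional on $\{X_i\}$. At a given point $x\in\mathcal{F}$ the estimate is
\[\hat r(x)=\sum_{i=1}^nW_{ni}Y_i,\qquad W_{ni}\ge0,\quad\sum_{i=1}^nW_{ni}=1,\]
with weights determined by $x$ and the predictors. Let $X_{R_i}$ be the $i$th closest predictor to $x$, with ties resolved by index, and write $v_{ni}=W_{nR_i}$.

\textit{Example 1.} The simple $k$-nearest neighbor estimate has $v_{ni}=1/k$ for $i\le k$ and $v_{ni}=0$ otherwise.

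\textit{Example 2.} A kernel estimate has $W_{ni}$ proportional to $K(d(X_i,x)/h_n)$. The bandwidth $h_n$ is either a nearest neighbor distance or, for the Nadaraya-Watson estimate, chosen in advance.

The following assumptions are those of \cite{lian}, with a few letters changed.

\textit{Assumption 1: There are $B,M_0,\alpha>0$ such that $\|r(y)\|\le B$ and $\|r(y)-r(y')\|\le M_0\,d(y,y')^\alpha$ for all $y,y'\in\mathcal{F}$.}

\textit{Assumption 2: The weights satisfy $v_{n1}\ge\cdots\ge v_{nn}$, $\sum_{i>k}v_{ni}=O(b_n)$ and $\sum_iv_{ni}^2=O(c_{n2}^2)$. Here $b_n,c_{n2}\to0$, and the integers $k=k_n$ satisfy $k/n\to0$, $k/\log n\to\infty$ and $H:=d(X_{R_k},x)\to0$.}

\textit{Assumption 3: There are $q\ge2$, $C_0>0$ and a concave increasing $\phi$ with $\phi(0)=0$ and $\phi(1)=1$, such that $u^q\le\phi(\psi(C_0u))$ for all $u\ge0$. The noise is $\psi$-$m$-approximable with decay rate $\{\gamma_m\}$, and $M:=\|\epsilon_1\|_\psi<\infty$.}

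We take $M>0$, since otherwise there is no noise and only the bias remains. An expression $1/\psi(t/0)$ is read as zero.

\begin{thm}\label{thm:main}
Let Assumptions 1--3 hold. Let $a=a_n>0$, $L=L_n>0$ and $x_n\ge0$ be real sequences, and let $m=m_n\in\{1,\ldots,n\}$. Suppose that, for some $C>0$, each of
\begin{equation}\tag{$*$}
\begin{gathered}
\exp\Big\{-\frac{Ca^2}{aL+m^2c_{n2}^2+x_n}\Big\},\qquad
\frac{1}{\psi\big(\sqrt{x_n/2}/(\gamma_1c_{n2})\big)},\\
\frac{m/a}{\psi^{1-1/q}\big(L/(2Mmv_{n1})\big)},\qquad
\frac{1}{\psi\big(a/(2nv_{n1}\gamma_m)\big)}
\end{gathered}
\end{equation}
has a finite sum over $n$. Then
\[\|\hat r(x)-r(x)\|=O(b_n+H^\alpha+a)\quad\mbox{almost surely}.\]
The same conclusion holds if the four sequences in $(*)$ are replaced by
\begin{equation}\tag{$**$}
\exp\Big\{-\frac{Ca^2}{aL+mc_{n2}^2}\Big\},\quad
\frac{1/a}{\psi^{1-1/q}\big(L/(Mmv_{n1})\big)},\quad
\frac{1}{\psi(a/\gamma_m)}.
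\end{equation}
\end{thm}

\begin{rmk}
Theorem 1 of \cite{lian} assumes $(*)$, together with $a,L,x_n\to0$, and gives the rate $b_n+H^\alpha+a+(\gamma_1v_{n1})^{1/2}$. It is therefore contained in the first assertion. The second sequence in $(*)$ is never used below.
\end{rmk}

\begin{rmk}
The conditional variance estimate in \cite{lian} uses convexity of $\psi(\sqrt u)$. This does not follow from Assumption 3: the function $\psi(u)=e^u-1$ is admissible, while $e^{\sqrt u}-1$ is strictly concave on $(0,1)$. Our proof does not need this property.
\end{rmk}

We illustrate $(**)$ in two cases, neither of which is needed for the proof.

\textbf{Independent noise.} Here $\gamma_m=0$. For Example 1, take $m=1$, $a=\sqrt{(\log n)/k}$ and $L=1/\sqrt{k\log n}$. The first sequence in $(**)$ is $n^{-C/2}$ and the third is zero. The rate is thus $H^\alpha+\sqrt{(\log n)/k}$ whenever $\sum_n t_n/\psi^{1-1/q}(t_n/M)<\infty$, where $t_n=\sqrt{k/\log n}$.

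\textbf{Dependent noise.} For exponential tails and geometric decay, the variance rate recorded after Corollary 2 of \cite{lian} is $(\log n)^3c_{n2}$. Since $v_{n1}=O(c_{n2})$, the following bound is always at least as good.

\begin{cor}
Let Assumptions 1--3 hold with $\psi(u)=\exp\{u^p\}-1$, $p\ge1$, and $\gamma_m=e^{-\kappa m}$, $\kappa>0$. Then almost surely
\[\|\hat r(x)-r(x)\|=O\big(b_n+H^\alpha+c_{n2}\log n+v_{n1}(\log n)^{2+1/p}\big).\]
\end{cor}
\textit{Proof.} For large $n$, let $a$ be the sum of the last two terms of the rate, $m=\lceil(2/\kappa)\log n\rceil$ and $L=Mmv_{n1}(6\log n)^{1/p}$. Then $aL+mc_{n2}^2=O(a^2/\log n)$, so the first sequence in $(**)$ is summable for large $C$. Since $a\ge v_{n1}\ge1/n$, the other two are at most $n/\sqrt{n^6-1}$ and $1/\psi(n)$. $\Box$

\section{Proofs}
\textit{Proof of Theorem \ref{thm:main}.} Because $m\ge1$, $x_n\ge0$ and $nv_{n1}\ge1$, the sequences in $(**)$ are bounded term by term by the first, third and fourth sequences in $(*)$. So we may assume that those in $(**)$ are summable. With $S_n=\sum_iW_{ni}\epsilon_i$, Assumption 1 gives
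\[\|\hat r(x)-r(x)\|\le M_0H^\alpha+2B\sum_{i>k}v_{ni}+\|S_n\|,\]
and by Assumption 2 it remains to show that $\|S_n\|=O(a)$ almost surely.

Fix $n$ and write $w_i=W_{ni}$, $\xi_i=\epsilon_i^{(m)}$ and $T=L/(mv_{n1})$. Let $I_1,\ldots,I_m$ be the residue classes modulo $m$ in $\{1,\ldots,n\}$, and put
\[U_j=\Big\|\sum_{i\in I_j}w_i\xi_i\Big\|-\sum_{i\in I_j}w_i(\|\xi_i\|-T)_+.\]
By the triangle inequality,
\begin{equation}\label{eqn:split}
\|S_n\|\le\underbrace{\sum_{j=1}^mU_j}_{U}+\underbrace{\sum_{i=1}^nw_i(\|\xi_i\|-T)_+}_{V}+\underbrace{\sum_{i=1}^nw_i\|\epsilon_i-\xi_i\|}_{D}.
\end{equation}

\textit{Step 1: The term $U$.} Lemma \ref{lem:exp} below states that independent, centered, square integrable vectors $Z_i$ satisfy
\begin{equation}\label{eqn:exp}
E\exp\Big\{\Big\|\sum_iZ_i\Big\|-\sum_i(\|Z_i\|-1)_+\Big\}\le\exp\Big\{1+\frac32\sum_iE\|Z_i\|^2\Big\}.
\end{equation}
Let $\lambda=a/(aL+mc_{n2}^2)$, so that $\lambda L\le1$ and $\lambda mc_{n2}^2\le a$, and take $Z_i=m\lambda w_i\xi_i$. These vectors are centered, square integrable by Lemma \ref{lem:psi} (ii), and independent within each $I_j$. Since $m\lambda w_iT\le\lambda L\le1$, we have $(\|Z_i\|-1)_+\le m\lambda w_i(\|\xi_i\|-T)_+$, and hence
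\[m\lambda U_j\le\Big\|\sum_{i\in I_j}Z_i\Big\|-\sum_{i\in I_j}(\|Z_i\|-1)_+.\]
By Assumption 2 there is a constant $C_2$ with $\frac32E\|\epsilon_1\|^2\sum_iw_i^2\le C_2c_{n2}^2$ for all large $n$. For such $n$, H\"older's inequality and (\ref{eqn:exp}) give
\[Ee^{\lambda U}\le\prod_{j=1}^m\big(Ee^{m\lambda U_j}\big)^{1/m}
\le\exp\Big\{1+\frac32m\lambda^2E\|\epsilon_1\|^2\sum_{i=1}^nw_i^2\Big\}\le e^{1+C_2\lambda a}.\]
By Markov's inequality,
\begin{equation}\label{eqn:U}
P\big(U>(C+C_2)a\big)\le e^{1-C\lambda a}=e\cdot\exp\Big\{-\frac{Ca^2}{aL+mc_{n2}^2}\Big\}.
\end{equation}

\textit{Step 2: The terms $V$ and $D$.} The weights sum to one, so $EV=E(\|\epsilon_1\|-T)_+$ and, by (\ref{eqn:couple}), $\|D\|_\psi\le C_1\gamma_m$. Markov's inequality and Lemma \ref{lem:psi} give
\begin{equation}\label{eqn:VD}
P(V>a)\le\frac{C_0M/a}{\psi^{1-1/q}(T/M)},\qquad P(D>C_1a)\le\frac1{\psi(a/\gamma_m)}.
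\end{equation}
(If $\gamma_m=0$, then $D=0$ almost surely.)

Up to constant factors, the three bounds in (\ref{eqn:U}) and (\ref{eqn:VD}) are the three sequences in $(**)$. By (\ref{eqn:split}), the probabilities $P(\|S_n\|>(C+C_2+1+C_1)a)$ therefore have a finite sum, and the Borel-Cantelli lemma completes the proof. $\Box$

\begin{lem}\label{lem:exp}
Inequality (\ref{eqn:exp}) holds for any independent random elements $Z_1,\ldots,Z_N$ of $\mathcal{H}$ with $EZ_i=0$ and $E\|Z_i\|^2<\infty$.
\end{lem}
\textit{Proof.} Let $g(s)=\sqrt{1+\|s\|^2}$, the norm of $(1,s)$ in $\mathbb{R}\oplus\mathcal{H}$. Fix $s\in\mathcal{H}$, let $Z$ be one of the $Z_i$, and put $\Delta=g(s+Z)-g(s)$. The triangle inequality gives $|\Delta|\le\|Z\|$. Since $EZ=0$, we have $E[g(s+Z)^2]=g(s)^2+E\|Z\|^2$. By Jensen's inequality and $g(s)\ge1$,
\[E\Delta\le\sqrt{g(s)^2+E\|Z\|^2}-g(s)\le\tfrac12E\|Z\|^2.\]
For every real $u$ we have $e^{\min(u,1)}\le1+u+u^2$. (Use the power series for $|u|\le1$; the right side exceeds $3$ for $u>1$ and exceeds $1$ for $u<-1$.) As $\Delta-(\|Z\|-1)_+\le\min(\Delta,1)$, it follows that
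\[Ee^{g(s+Z)-(\|Z\|-1)_+}\le e^{g(s)}\big(1+E\Delta+E\Delta^2\big)\le e^{g(s)+\frac32E\|Z\|^2}.\]
By independence, we can use this bound with $s=Z_1+\cdots+Z_{i-1}$ to integrate out $Z_i$, for $i=N,N-1,\ldots,1$ in turn. The result is
\[E\exp\Big\{g\Big(\sum_iZ_i\Big)-\sum_i(\|Z_i\|-1)_+\Big\}\le\exp\Big\{g(0)+\frac32\sum_iE\|Z_i\|^2\Big\},\]
which implies (\ref{eqn:exp}) because $\|s\|\le g(s)$ and $g(0)=1$. $\Box$

\begin{thebibliography}{99}

\bibitem{fkv} F. Ferraty, I. Van Keilegom and P. Vieu. Regression when both response and predictor are functions. \textit{Journal of Multivariate Analysis}, 109:10--28, 2012.

\bibitem{ferratyvieu} F. Ferraty and P. Vieu. \textit{Nonparametric Functional Data Analysis: Theory and Practice}. Springer, 2006.

\bibitem{fn} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \textit{Theory of Probability and Its Applications}, 16:643--660, 1971.

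\bibitem{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \textit{Advances in Applied Probability}, 14:502--525, 1982.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{hk} S. H\"ormann and P. Kokoszka. Weakly dependent functional data. \textit{Annals of Statistics}, 38:1845--1884, 2010.

\bibitem{janson} S. Janson. Large deviations for sums of partly dependent random variables. \textit{Random Structures and Algorithms}, 24:234--248, 2004.

\bibitem{krebs} J. T. N. Krebs. A note on exponential inequalities in Hilbert spaces for spatial processes with applications to the functional kernel regression model. arXiv:1708.08505, 2017.

\bibitem{lian} H. Lian. Convergence of nonparametric functional regression estimates with functional responses. \textit{Electronic Journal of Statistics}, 6:1373--1391, 2012. Statements and numbering are taken from the November 2011 preprint, arXiv:1111.6230.

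\bibitem{mf} M. Mollenhauer and C. Fiedler. Fuk-Nagaev inequality in smooth Banach spaces: optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012, 2025.

\bibitem{nguyen} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \textit{Annals of Probability}, 22:1679--1706, 1994.

\bibitem{ps} I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \textit{Theory of Probability and Its Applications}, 30:143--148, 1986.

\bibitem{ramsay} J. O. Ramsay and B. W. Silverman. \textit{Functional Data Analysis}. Springer, second edition, 2005.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{yurinskii} V. V. Yurinskii. Exponential inequalities for sums of random vectors. \textit{Journal of Multivariate Analysis}, 6:473--499, 1976.

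\end{thebibliography}

\end{document}
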